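# ON THE STABILITY OF MINIMIZING SEQUENCES IN CONVEX EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 513.88 : 519.3

*MATHEMATICS*

## Abstract

We ask how stably an approximate minimum point of a convex functional can depend on the functional, when every possible method is allowed. The problems are posed on a closed bounded symmetric convex set $M$ in a Banach space. Suppose that $M$ is the unit ball of a $K$-convex space (for instance, a uniformly convex one) or of $L_\infty$. We prove that a Lipschitz method exists if and only if $M$ has finite Gaussian width in some Hilbert norm majorizing the given norm. For orthosymmetric sets in Hilbert space we find the best modulus of stability up to absolute constants. For ellipsoids we also find it when perturbed constraints must be satisfied exactly. It follows that Tikhonov regularization has the best order of stability on the Hilbert ball, but on no nonzero compact set $M$ in Hilbert space.

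---

**1°.** Let $M\ne\{0\}$ be a closed bounded convex set in a real Banach space $E$, symmetric about the origin. Denote by $\mathcal F$ the class of convex lower semicontinuous functionals $f:M\to(-\infty,+\infty]$, $f\not\equiv+\infty$. The value $+\infty$ accounts for constraints. We write $\|f-f'\|\le\tau$ if $f-\tau\le f'\le f+\tau$.

By a **method** we mean any map $S:\mathcal F\to M$ such that $f(Sf)\le\inf f+1$. Accuracy $\varepsilon$ is obtained by applying $S$ to $f/\varepsilon$. The **modulus of stability** of $M$ is

$$\omega(\tau)=\inf_S\ \sup\{\|Sf-Sf'\|:\ \|f-f'\|\le\tau\}.$$

Thus $\tau$ is the ratio of the error in the data to the required accuracy. The modulus increases with $\tau$ and with $M$. If the supremum for a given $S$ equals $\eta$, then subdividing the segment from $f$ to $f'$ gives

$$\|Sf-Sf'\|\le\lceil d/\tau\rceil\,\eta\qquad\text{whenever }\|f-f'\|\le d.\tag{1}$$

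Every method produces generalized minimizing sequences (g.m.s.) in the sense of Levitin and Polyak (¹). Indeed, let $Q\subset M$ be closed and convex, and let $f$ be convex and $l$-Lipschitz. A point minimizing $f+(l+1)\operatorname{dist}(\cdot,Q)$ to within $\varepsilon$ lies within $\varepsilon$ of $Q$, and its value differs from $\inf_Qf$ by at most $(l+1)\varepsilon$. Errors of size $\delta$ in $f$ and in $Q$ (in the Hausdorff metric) correspond to $\tau=(l+2)\delta/\varepsilon$.

In (¹), following Tikhonov (²), a convergent sequence is obtained by adding a uniformly convex functional to $f$. We shall see in 3° that this procedure never gives an order of stability better than $\sqrt\tau$. Our purpose is to find out what can be achieved by arbitrary methods.

A Hilbert norm $|\cdot|$ on $\operatorname{span}M$, with inner product $\langle\cdot,\cdot\rangle$, will be called **majorizing** if $|x|\ge\|x\|$. Let $G(x)$ be the centered Gaussian process with covariance $\langle x,y\rangle$. The **Gaussian width** of $M$ in this norm is the supremum of $\mathbf E\max_{x\in F}G(x)$ over finite $F\subset M$. Let $W(M)\in(0,\infty]$ be the infimum of the widths over all majorizing norms. If $E$ is a Hilbert space, then by the Sudakov–Fernique inequality $W(M)$ is the width in the norm of $E$.

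Let $\|\cdot\|_M$ be the norm on $\operatorname{span}M$ with unit ball $M$, and let $\gamma_j$ be independent standard Gaussian variables. We use two conditions.

**(A)** The norm $\|\cdot\|_M$ is $K$-convex. That is, for finite sums and square-integrable random vectors $\Phi$ with finite-dimensional range,
$$\mathbf E\Big\|\sum\gamma_j\,\mathbf E(\gamma_j\Phi)\Big\|_M^2\le K^2\,\mathbf E\|\Phi\|_M^2 .$$

**(B)** Every finite subset of $M$ lies in a finite-dimensional subspace $X\subset\operatorname{span}M$ such that the support function $h$ of $M\cap X$ satisfies
$$\Big(\sum h(v_j)^2\Big)^{1/2}\le C\,\mathbf E\,h\Big(\sum\gamma_jv_j\Big),\qquad v_j\in X^*,$$
with $C$ independent of $X$.

By theorems of Pisier ((³), Ch. 2), (A) holds unless the space contains the spaces $\ell_1^n$ uniformly. In particular it holds when $\|\cdot\|_M$ is uniformly convex. In dimension $n$ it always holds with $K\le\mathrm{const}\cdot\log(n+1)$.

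Condition (B) holds for the set of controls $|u(t)|\le1$. Indeed, every finite subset of $L_\infty$ lies in a subspace almost isometric to some $\ell_\infty^n$, and for $\ell_\infty^n$ one may take $C=\sqrt{\pi/2}$.

**Theorem 1.** *For every $M$ one has $\omega(\tau)\le W(M)\,\tau$. If (A) or (B) holds, then*

$$\liminf_{\tau\to0}\frac{\omega(\tau)}{\tau}\ge c\,W(M),$$

*where $c=1/(1800K)$ or $c=1/(128C^3)$, respectively. Under either condition, a Lipschitz method exists if and only if $W(M)<\infty$.*

The substance of the theorem is the lower bound. From an arbitrary nonlinear method in a Banach space it extracts a Hilbert norm in which $M$ has finite width. The method of Theorem 4 below is then as stable as the given one, up to the factor $1/c$, and it also converges strongly.

A **selector** is a map assigning to each nonempty closed convex set $Q$ of a given class a point $s(Q)\in Q$.

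**Corollary.** *Let $E$ be an $n$-dimensional normed space with unit ball $M$. Let $L(E)$ be the infimum of the Lipschitz constants of selectors of its convex compact sets, in the Hausdorff metric. Then, with an absolute constant $c>0$,*

$$c\max\Big\{\sqrt n,\ \frac{W(M)}{\log(n+1)}\Big\}\le L(E)\le2W(M).$$

*The logarithm may be replaced by $K$.*

**Remark 1.** The upper bound is given by the Steiner point of a suitable Euclidean structure. It is classical that the Steiner point is optimal for the Euclidean norm, with constant of order $\sqrt n$, and that there are no Lipschitz selectors in infinite dimensions (⁴, ⁵). Bounds in $\ell_p^n$ for the related problem of chasing convex bodies are in (⁶), and the upper bound $n$ for every norm is in (⁷). The corollary shows that Steiner points are optimal up to a logarithm in every norm.

Call $M\subset\ell_2$ **orthosymmetric** if it is invariant under changes of sign of the coordinates. For these sets the whole function $\omega$ can be found. Put

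$$\kappa(\tau)=\sup_{x\in M}\ \inf_{x=y+z}\big(\tau\|y\|_1+\sqrt\tau\,\|z\|_2\big).$$

**Theorem 2.** *If $E=\ell_2$ and $M$ is orthosymmetric, then*
$$\kappa(\tau)/20\le\omega(\tau)\le8\kappa(\tau),\qquad0<\tau\le1 .$$

**Remark 2.** For every compact $M\subset\ell_2$ we obtain $\omega(\tau)=o(\sqrt\tau)$. To see this, pass to the closed convex orthosymmetric hull of $M$, which has uniformly small tails, and take for $y$ a fixed number of initial coordinates of $x$.

**Remark 3.** For the unit ball of $\ell_1$ in $\ell_2$ we have $\omega(\tau)\le8\tau$, although $W(M)=\infty$. So Theorem 1 needs some condition on $M$. We do not know a criterion for the existence of a Lipschitz method that covers all $M$.

The terms of a g.m.s. may violate the constraints. The next theorem shows what is lost by forbidding this. Let $\Omega(\delta)$ be the infimum, over selectors of closed convex subsets of $M$, of the supremum of $\|s(Q)-s(Q')\|$ over pairs at Hausdorff distance at most $\delta$ in $E$.

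**Theorem 3.** *Let $M\subset\ell_2$ be the ellipsoid with semiaxes $a_1\ge a_2\ge\dots>0$. Let $0<\delta\le a_1$ and $m=\max\{k:a_k\ge k\delta\}$. Then*
$$\delta\sqrt m/20\le\Omega(\delta)\le10\,\delta\sqrt m .$$

**2°.** We apply these theorems to convex problems of optimal control on $[0,1]$. The sign $\asymp$ denotes equality up to factors independent of $\tau\le1$ and $\delta\le1$.

**2.1.** Let $M=\{u:|u(t)|\le1\}$ and $E=L_2$. Lemma 2 below, applied to the indicators of $n$ equal intervals, gives $\omega(1/n)\ge1/(5\sqrt n)$. The regularizer $\int u^2dt$ proposed in (¹) gives $\omega(\tau)\le\sqrt\tau$ (see 3°). Here it has the best order among all methods.

**2.2.** Suppose the control is known to lie in a Sobolev ellipsoid in $L_2$, with $a_k=k^{-s}$, $s\ge0$. For any ellipsoid,
$$\kappa(\tau)\asymp\tau\Big(\sum_{k\le n}a_k^2\Big)^{1/2},\qquad n=\lceil1/\tau\rceil.$$
For the upper bound, split $x$ after the $n$th coordinate. For the lower bound, take $x$ supported on the first $n$ coordinates, where $\|z\|_1\le\sqrt n\|z\|_2$. Theorems 2 and 3 now give

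$$\omega(\tau)\asymp\begin{cases}\tau^{\,s+1/2},&s<1/2,\\ \tau\sqrt{\log(e/\tau)},&s=1/2,\\ \tau,&s>1/2,\end{cases}\qquad\qquad\Omega(\delta)\asymp\delta^{\frac{2s+1}{2s+2}} .$$

For $s=0$, the Hilbert ball, both exponents equal $1/2$. For $s>0$ both exceed $1/2$. In that case, at a fixed accuracy $\varepsilon$, a g.m.s. can be made stable with a strictly larger exponent than any sequence that satisfies the constraints.

**2.3.** Let $M$ consist of the trajectories of $dx/dt=u$, $x(0)=0$, $\int u^2dt\le1$. Condition (A) holds with $K=1$. We claim that *a Lipschitz method exists for $E=L_p$, $2\le p<\infty$, and none exists for $E=C[0,1]$.*

Put $\lambda_k=(k-\frac12)\pi$ and $e_k=\sqrt2\sin\lambda_kt$. Then $M=\{\sum c_ke_k:\sum\lambda_k^2c_k^2\le1\}$. Choose $\frac12-\frac1p<\nu<\frac12$. By the Hausdorff–Young and Hölder inequalities, a multiple of $(\sum k^{2\nu}c_k^2)^{1/2}$ majorizes the norm of $L_p$. The width in this norm is finite, since $\sum k^{2\nu}\lambda_k^{-2}<\infty$.

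Now suppose that $M$ has finite width $w$ in a Hilbert norm majorizing the uniform norm. Let $\Gamma$ be the Gram matrix of $e_1,\dots,e_N$ in that norm. Evaluation at $t$ has norm at most 1, so $\sum_{j,k}(\Gamma^{-1})_{jk}e_j(t)e_k(t)\le1$. Integrating in $t$ gives $\sum1/\Gamma_{kk}\le\operatorname{tr}\Gamma^{-1}\le1$. Estimate (2) below gives $\sum\Gamma_{kk}\lambda_k^{-2}\le4w^2$. By the Cauchy–Schwarz inequality, $\sum_{k\le N}1/\lambda_k\le2w$ for all $N$, which is false. The claim follows from Theorem 1.

**3°.** Consider first a method that selects a minimum point of $f+g$, where $g$ is a fixed continuous convex functional. Let $R=\sup_M\|x\|$. In Hilbert space $g=\|x\|^2/R^2$ defines such a method, and strong convexity gives $\|Sf-Sf'\|\le R\sqrt\tau$ when $\|f-f'\|\le\tau$. For $\tau\le1$, *no choice of $g$, in any space, gives a bound smaller than $R\sqrt\tau/5$.*

Indeed, impose the constraint $x=sx_0$, $|s|\le1$, where $0\ne x_0\in M$. Let $s(p)$ be the point selected for the functional $-ps$. Then $s(2)\ge\frac12$ and $s(-2)\le-\frac12$. Hence, for $n=\lceil\sqrt{2/\tau}\,\rceil$, there are $p$ and $p'=p+4/n$ with $s(p')-s(p)\ge1/n$. Between these two points the slopes of $g(sx_0)$ lie in $[p,p']$. So any $k$ strictly between them is the point selected for
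$$-\tfrac12(p+p')s+\tfrac4n|s-k|.$$
Changing $k$ by $1/(2n)\ge\sqrt\tau/5$ changes this functional by at most $\tau$, which proves the assertion.

To do better, we add to $f$ a random linear functional and average the minimum points. In finite dimensions this device is well known. It underlies the Steiner point and its functional version (⁷), and it is widely used in learning theory (⁸, ⁹, ¹⁰). We need the following infinite-dimensional form.

**Theorem 4.** *Let $M$ have width $w<\infty$ in a majorizing norm. Then there are points $x_\varepsilon(f)\in M$, for $f\in\mathcal F$ and $\varepsilon>0$, with the following properties.*

*a) $f(x_\varepsilon(f))\le\inf f+\varepsilon$.*

*b) As $\varepsilon\to0$, $x_\varepsilon(f)$ converges strongly to a minimum point of $f$.*

*c) Suppose that for every $x\in M$ there is $x'\in M\cap(x+rM)$ with $f'(x')\le f(x)+\delta$, and that the same holds with $f$ and $f'$ interchanged. Then*
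$$\|x_\varepsilon(f)-x_\varepsilon(f')\|\le w\,(2r+\delta/\varepsilon).$$

**Proof.** Since $M$ is symmetric, $\sqrt{2/\pi}\,|x|\le w$ on $M$. By the Gaussian Poincaré inequality, the variance of $\max_FG$ is at most $\sup_M|x|^2$. A monotone net bounded in $L_2$ converges in $L_2$. So, as the finite set $F\subset M$ increases, $\max_FG$ tends to a limit $G^*$ with

$$\mathbf E(G^*)^2\le(1+\pi/2)w^2\le4w^2.\tag{2}$$

For finite $F\subset\operatorname{dom}f$ put
$$\varphi_F=\max_{x\in F}\big(G(x)-wf(x)/\varepsilon\big).$$
The maximum point $\xi_F$ is almost surely unique. Let $y_F=\mathbf E\xi_F$. Gaussian integration by parts gives $\langle y_F,v\rangle=\mathbf E\,\varphi_FG(v)$. Hence any two pairs $(y,\varphi)$, $(y',\varphi')$ of this kind, for any sets, functionals and accuracies, satisfy

$$\|y-y'\|\le|y-y'|\le\|\varphi-\varphi'\|_{L_2}.\tag{3}$$

The functional $f$ is bounded below, so $\varphi_F$ increases to a limit $\varphi^\varepsilon$ in $L_2$. By (3), $y_F$ converges in $E$. We call the limit $x_\varepsilon(f)$. Inequality (3) passes to these limits.

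For $x\in F$ we have $f(\xi_F)\le f(x)+\varepsilon\,(G(\xi_F)-G(x))/w$. Taking expectations and using convexity and lower semicontinuity, we get a).

Adding a constant to $f$ does not affect $x_\varepsilon(f)$, so in b) we may assume $\inf f=0$. Then $|\varphi^\varepsilon|\le G^*$, and $\varphi^\varepsilon$ decreases as $\varepsilon$ decreases. By (3), $x_\varepsilon(f)$ converges. By a), its limit is a minimum point.

In c), the variables $\varphi^\varepsilon$ for $f$ and $f'$ differ by at most $rG^*+w\delta/\varepsilon$. It remains to apply (2) and (3). ∎

Taking $r=0$ and $\varepsilon=1$, we obtain a Lipschitz method and the upper bound in Theorem 1.

**4°.** We prove the lower bound in Theorem 1. Put $L=\liminf_{\tau\to0}\omega(\tau)/\tau$, and assume $L<\infty$.

Let $X\subset\operatorname{span}M$ be a finite-dimensional subspace with a majorizing norm $|\cdot|$. We identify $X^*$ with $X$, and from now on $G$ denotes a standard Gaussian vector. Call $u\in X$ a **contact vector** if $|u|=1$ and $\langle u,x\rangle\le\|x\|$ for all $x\in X$.

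The next lemma estimates in two ways the correlation of the selected point with $G$. Integration by parts is used for a similar purpose in lower bounds for private estimation (¹¹). Here the contact vectors may be linearly dependent and arbitrarily numerous. We therefore give each of them its own parameter, and construct functionals that depend only slightly on each parameter.

**Lemma 1.** *Let $u_1,\dots,u_N$ be contact vectors, let $p_i>0$ with $\sum p_i=1$, and let $\beta,\theta>0$. Suppose that square-integrable random variables $\zeta_i$, defined on the same probability space as $G$, satisfy*

$$\beta\sum p_i\zeta_iu_i\in M,\qquad\mathbf E\sum p_i\big(\zeta_i\langle u_i,G\rangle-2\zeta_i^2\big)\ge\theta .$$

*Then $L\ge\beta\theta^2/8$.*

**Proof.** Take nearly optimal methods along a sequence $\tau\to0$ realizing $L$. On functionals with domain in $X$ their values lie in the compact set $M\cap X$. By (1), their limit along an ultrafilter is a method $S$ for these functionals with Lipschitz constant $L$.

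Put
$$\psi(z,t)=\max\{-zt,\ z^2-t^2\}.$$
This function is convex and coercive in $z$. Where the first term is the larger, $|z|\le2|t|$. Consequently

$$-zt\le\psi(z,t)\le-zt+2z^2,\qquad|\partial\psi/\partial t|\le2|t|\ \text{ a.e.}\tag{4}$$

For $t\in\mathbb R^N$ and $x\in M$ define

$$f_t(x)=\frac2\theta\min\Big\{\sum p_i\psi(z_i,t_i):\ \beta\sum p_iz_iu_i=x\Big\},$$

with the value $+\infty$ outside the span of the $u_i$. Then $f_t\in\mathcal F$. By (4),
$$\|f_t-f_{t'}\|\le\frac2\theta\sum p_i(|t_i|+|t_i'|)\,|t_i-t_i'| .$$
So $x(t)=Sf_t$ is bounded and locally Lipschitz, and $\|\partial_ix(t)\|\le4Lp_i|t_i|/\theta$ almost everywhere.

Substitute $t_i=\langle u_i,G\rangle$. If $x(\cdot)$ is smooth, integration by parts gives

$$\mathbf E\langle x(t),G\rangle=\sum_i\mathbf E\langle u_i,\partial_ix(t)\rangle\le\sum_i\mathbf E\|\partial_ix(t)\|\le4L/\theta .\tag{5}$$

In general, mollify $x(\cdot)$ in $\mathbb R^N$ with radius $\rho$. This replaces $|t_i|$ by $|t_i|+\rho$ in the bound for the derivative. Letting $\rho\to0$ shows that the inequality between the outer terms of (5) still holds.

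For the opposite estimate, let $z$ attain the minimum defining $f_t(x(t))$, and put $\xi=\beta\sum p_i\zeta_iu_i$. By (4) and the definition of a method,

$$\frac1\beta\langle x(t),G\rangle=\sum p_iz_it_i\ge-\frac\theta2f_t(x(t))\ge-\frac\theta2\big(1+f_t(\xi)\big)\ge-\frac\theta2+\sum p_i(\zeta_it_i-2\zeta_i^2).$$

Thus $\mathbf E\langle x(t),G\rangle\ge\beta\theta/2$. Comparison with (5) proves the lemma. ∎

Contact vectors are supplied by the argument of John's theorem. Suppose that $|\cdot|$ minimizes some quantity among majorizing norms on $X$. Suppose also that, for every symmetric $T$, replacing $|x|$ by $|(I+sT)x|$ changes this quantity by a positive multiple of $s\operatorname{tr}(TB)+o(s)$, where $B$ is symmetric and $a=\operatorname{tr}B>0$. Then

$$B=a\sum p_i\,u_i\otimes u_i\tag{6}$$

for some contact vectors $u_i$ and weights $p_i>0$ with $\sum p_i=1$.

Indeed, the operators $B/a$ and $u\otimes u$ all have trace 1. If (6) failed, separation would give $T$ with $\operatorname{tr}(TB)<0<\langle Tu,u\rangle$ for every contact vector $u$. By compactness, for small $s>0$ we would have $|(I+sT)^{-1}u|\le1$ on the whole dual unit ball of $(X,\|\cdot\|)$. The new norm would then be majorizing, contrary to minimality.

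**Case (A).** Choose the majorizing norm on $X$ in which $M\cap X$ has least width. It exists because the width bounds $\sup_{M\cap X}|x|$. If $h$ is the support function of $M\cap X$, the width is $\mathbf Eh(G)$, and after the variation it is $\mathbf Eh((I+sT)G)$.

The operator $B=\mathbf E\,\nabla h(G)\otimes G$ is symmetric, being the Hessian of $v\mapsto\mathbf Eh(G+v)$ at zero. So (6) holds, and $a=\mathbf Eh(G)$ by homogeneity. Since $\nabla h(G)\in M$, condition (A) gives $\mathbf E\|BG\|_M^2\le K^2$. This is the usual use of $K$-convexity in the theory of the $\ell$-position (³).

Let $\chi$ be the indicator of the event $\|BG\|_M\le4K$, which has probability at least $15/16$. Take $\beta=a/K$ and $\zeta_i=\chi\langle u_i,G\rangle/4$. Then $\beta\sum p_i\zeta_iu_i=\chi BG/(4K)\in M$. By the Cauchy–Schwarz inequality,

$$\mathbf E\big(\zeta_i\langle u_i,G\rangle-2\zeta_i^2\big)=\tfrac18\mathbf E\,\chi\langle u_i,G\rangle^2\ge\tfrac18\big(1-\tfrac{\sqrt3}4\big)>\tfrac1{15}.$$

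Lemma 1 gives

$$a\le1800\,KL.\tag{7}$$

Only (6) and the bound $\mathbf E\|BG\|_M^2\le K^2$ were used to derive (7).

**Case (B).** Let $X$ be as in (B). Consider all pairs consisting of a majorizing norm and a centered ellipsoid containing $M\cap X$, and minimize the sum of the squares of the semiaxes. The minimum exists by compactness. Write the optimal ellipsoid as $\langle B^{-1}x,x\rangle\le1$. The minimum is $a=\operatorname{tr}B$, and the width of $M\cap X$ is at most $\sqrt a$.

Varying the norm gives (6). Replacing $B^{-1}$ by $B^{-1}+sT$ changes $a$ by $-s\operatorname{tr}(TB^2)+o(s)$. The same separation argument therefore gives

$$B^2=a\sum q_j\,x_j\otimes x_j,\qquad x_j\in M\cap X,\quad\langle B^{-1}x_j,x_j\rangle=1,\quad q_j>0,\quad\sum q_j=1 .$$

Hence $G=\sqrt a\,B^{-1}\sum\sqrt{q_j}\,\gamma_jx_j$ is a standard Gaussian vector.

By (B), the linear functional $\sum\gamma_jv_j\mapsto\sum\sqrt{q_j}\langle v_j,x_j\rangle$ has norm at most $C$ on a subspace of the vector-valued space $L_1$ with norm $\mathbf Eh(\cdot)$. By the Hahn–Banach theorem there is a random point $\xi\in M\cap X$ with $\mathbf E\gamma_j\xi=\sqrt{q_j}\,x_j/C$. It satisfies $\mathbf E\langle\xi,G\rangle=\sqrt a/C$.

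Take $\beta=4C\sqrt a$ and $\zeta_i=a\langle u_i,B^{-1}\xi\rangle/\beta$. By (6),

$$\beta\sum p_i\zeta_iu_i=\xi,\qquad\mathbf E\sum p_i\zeta_i\langle u_i,G\rangle=\frac1{4C^2},\qquad\sum p_i\zeta_i^2=\frac a{\beta^2}\langle B^{-1}\xi,\xi\rangle\le\frac1{16C^2}.$$

Lemma 1 with $\theta=1/(8C^2)$ gives $\sqrt a\le128\,C^3L$.

**End of the proof of Theorem 1.** In both cases we have a directed family of subspaces $X$ covering $\operatorname{span}M$. Each has a majorizing norm in which $M\cap X$ has width at most $L/c$. On $M\cap X$ this norm is bounded by $\sqrt{\pi/2}\,L/c$. So the limit of these norms along an ultrafilter refining the order is a majorizing Hilbert norm on $\operatorname{span}M$. The width of a finite set depends continuously on its Gram matrix. Therefore $W(M)\le L/c$. ∎

**Proof of the corollary.** For the upper bound, apply Theorem 4 to functionals equal to $0$ on $Q$ and $+\infty$ elsewhere. The resulting selector is positively homogeneous, so it extends to all convex compact sets.

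For the lower bound we use an observation of Attouch and Wets (¹²). Let $Q_f=\{x:f(x)\le\min f+1\}$. Then

$$\|f-f'\|\le\tau\quad\text{implies}\quad Q_f\subset Q_{f'}+4\tau M .\tag{8}$$

Indeed, it suffices to move a point of $Q_f$ the fraction $2\tau/(1+2\tau)$ of the way toward a minimum point of $f'$. The methods $f\mapsto s(Q_f)$ therefore give $L\le4L(E)$, and Theorem 1 gives the bound involving $W(M)$.

Finally, let $|\cdot|$ be the norm of the ellipsoid of largest volume in $M$. By John's theorem, (6) holds with $B=I$ and $a=n$. Also $\mathbf E\|G\|^2\le n$. So (7), with $\sqrt n$ in place of $K$, gives $L\ge\sqrt n/1800$. ∎

**5°.** The lower bounds in Theorems 2 and 3 come from inscribed rectangles, as in Assouad's method and in the minimax theory of (¹³).

**Lemma 2.** *Let $E$ be a Hilbert space. Let $x_1,\dots,x_n$ be orthogonal vectors such that all the sums $\sum\pm x_j$ lie in $M$, and put $\alpha=\frac1n\sum\|x_j\|$. Then $\omega(1/n)\ge\alpha/5$.*

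**Proof.** Assume $\alpha>0$. Put $\alpha_j=\|x_j\|$ and $e_j=x_j/\alpha_j$, with $e_j=0$ if $x_j=0$. For $\sigma\in\{\pm1\}^n$ let

$$f_\sigma(x)=\frac2{n\alpha}\sum_j|\langle e_j,x\rangle-\sigma_j\alpha_j| .$$

Let $S$ be a method with bound $\eta$ at $\tau=1/n$. Since $\min f_\sigma=0$, the errors $r_j(\sigma)=|\langle e_j,Sf_\sigma\rangle-\sigma_j\alpha_j|$ have sum at most $n\alpha/2$.

Let $\sigma^j$ differ from $\sigma$ only in the $j$th sign. Then $\|f_\sigma-f_{\sigma^j}\|\le4\alpha_j/(n\alpha)$, and (1) gives
$$2\alpha_j\le r_j(\sigma)+r_j(\sigma^j)+\eta\,(1+4\alpha_j/\alpha).$$
Summing over $j$ and averaging over $\sigma$, we obtain $2n\alpha\le n\alpha+5n\eta$. ∎

**Proof of Theorem 2.** Let $n=\lceil1/\tau\rceil$, and let $x\in M$ have finite support. Such points are dense in $M$. Arrange the absolute values of the coordinates in decreasing order, $x_1^*\ge x_2^*\ge\cdots$. Split $x$ into $n$ blocks according to the residue of the rank modulo $n$ (compare (¹⁴)).

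The norm of the $j$th block is at least $x_j^*$, and also at least $(\frac1n\sum_{i>n}x_i^{*2})^{1/2}$. Lemma 2 therefore gives

$$\frac1n\sum_{i\le n}x_i^*+\frac1{\sqrt n}\Big(\sum_{i>n}x_i^{*2}\Big)^{1/2}\le10\,\omega(1/n).$$

Since $\tau/2\le1/n\le\tau$, it follows that $\kappa(\tau)\le20\,\omega(\tau)$.

For the upper bound put $a=\kappa(\tau)/\tau$ and $b=\kappa(\tau)/\sqrt\tau$. First let $f$ be Lipschitz, and restrict it to $M\cap\mathbb R^N$. Every point of this set equals $y+z$ for some pair in the convex compact set

$$Z=\{(y,z)\in\mathbb R^N\times\mathbb R^N:\ \|y\|_1\le a,\ \|z\|_2\le b,\ y+z\in M\}.$$

Let $v\in\mathbb R^N$ have independent coordinates with density $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Put

$$\varphi(v)=\max_Z\Big(\frac{\langle v,y\rangle}{2a}-\frac{\|z\|^2}{2b^2}-f(y+z)\Big).$$

At the maximum, $z$ is unique, and $y=2a\nabla\varphi(v)$ for almost all $v$. Define $S_Nf=\mathbf E(y+z)$. Comparison with a fixed minimum point of $f$, together with $\mathbf Ev=0$, gives
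$$f(S_Nf)\le\min_{M\cap\mathbb R^N}f+\tfrac12+\tfrac12.$$

If $\|f-f'\|\le\tau$, then $|\varphi-\varphi'|\le\tau$. Since $\int(dq/dt)^2/q=\pi^2$, integration by parts gives $\|\mathbf Ey-\mathbf Ey'\|\le2\pi a\tau$. Strong concavity in $z$ gives $\|z-z'\|^2\le2b^2\tau$. Hence
$$\|S_Nf-S_Nf'\|\le(2\pi+\sqrt2)\,\kappa(\tau)\le8\kappa(\tau).$$

The weak limit along an ultrafilter as $N\to\infty$ is a method for Lipschitz functionals with the same bound. For general $f\in\mathcal F$, apply it to $f_k(x)=\inf_{x'}(f(x')+k\|x-x'\|)$ and take a weak ultrafilter limit in $k$. The functionals $f_k$ increase to $f$, have the same infimum as $f$, and satisfy $\|f_k-f_k'\|\le\tau$. By weak lower semicontinuity, both the accuracy and the bound persist. ∎

**Proof of Theorem 3.** The ellipsoid contains the ball $M_0$ of radius $m\delta$ in $\mathbb R^m$. Let $\omega_0$ be the modulus of $M_0$. By (8), applied to $M_0$, we have $\omega_0(1/(4m))\le\Omega(\delta)$. Apply Lemma 2 to $m$ orthogonal vectors of length $\delta\sqrt m$. Together with (1), this gives
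$$\delta\sqrt m/5\le\omega_0(1/m)\le4\,\Omega(\delta).$$

For the upper bound write $x=y+z$, where $y$ consists of the first $m$ coordinates. On $M$ we have $\|z\|\le a_{m+1}\le2m\delta$. Let $G$ be a standard Gaussian vector in $\mathbb R^m$. Define $s(Q)$ as the expectation of the almost surely unique maximum point on $Q$ of

$$\Psi(x)=\langle G,y\rangle-\frac{\|z\|^2}{\delta\sqrt m}.$$

A displacement of length at most $\delta$ inside $M$ changes $\Psi$ by at most $D=\delta(\|G\|+4\sqrt m)$, and $\|D\|_{L_2}\le5\delta\sqrt m$.

Let $Q$ and $Q'$ be at Hausdorff distance at most $\delta$, with maximum points $x$ and $x'$. The two maxima differ by at most $D$. As in (3), $\|\mathbf Ey-\mathbf Ey'\|\le5\delta\sqrt m$.

The point $\tilde x\in Q$ nearest to $x'$ satisfies $\Psi(\tilde x)\ge\Psi(x)-2D$. By strong concavity in $z$, $\|\tilde z-z\|^2\le2D\delta\sqrt m$. Therefore $\mathbf E\|z-z'\|\le\delta+\sqrt{10}\,\delta\sqrt m$. Adding the two estimates gives $\|s(Q)-s(Q')\|\le10\,\delta\sqrt m$. ∎

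## CITED LITERATURE

[1] E. S. Levitin, B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **168**, No. 5 (1966).

[2] A. N. Tikhonov, *Dokl. Akad. Nauk SSSR*, **162**, No. 4 (1965).

[3] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge, 1989.

[4] R. A. Vitale, *Israel J. Math.*, **52** (1985).

[5] K. Przesławski, D. Yost, *Michigan Math. J.*, **36** (1989).

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, *Proc. SODA* (2020).

[7] M. Sellke, Chasing convex bodies optimally, *Proc. SODA* (2020).

[8] A. Kalai, S. Vempala, *J. Comput. System Sci.*, **71** (2005).

[9] J. Abernethy, C. Lee, A. Sinha, A. Tewari, Online linear optimization via smoothing, *Proc. COLT* (2014).

[10] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach, Learning with differentiable perturbed optimizers, *Proc. NeurIPS* (2020).

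[11] T. T. Cai, Y. Wang, L. Zhang, Score attack: a lower bound technique for optimal differentially private learning, preprint (2023).

[12] H. Attouch, R. J.-B. Wets, *Math. Programming*, **61** (1993).

[13] D. L. Donoho, R. C. Liu, B. MacGibbon, *Ann. Statist.*, **18** (1990).

[14] S. J. Montgomery-Smith, *Proc. Amer. Math. Soc.*, **109** (1990).
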